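# Not by Moments Alone: Tail Probabilities of Compound Distributions with Lognormal Tails at High Frequency

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask how accurately the complete moment sequence of a compound Poisson distribution fixes its tail, among all distributions on the positive half-line. We give sharp answers as the frequency $\lambda\to\infty$, for a fixed severity with an arbitrary body and a lognormal tail of shape $\sigma$. The distributions sharing all moments form a set of Kolmogorov diameter asymptotic to $\sigma\sqrt{\pi/\log\lambda}$. At any fixed percentile, their Value at Risk (VaR) varies by asymptotically $\pm\pi\sigma/\sqrt{2\log\lambda}$ standard deviations. For tail probabilities tending to zero, the moments fix the leading order of VaR in excess of the mean down to $\lambda^{-1/\sigma^2}$, and this exponent is sharp. Finally, for every severity that is not determined by its moments on the half-line, the diameter is of larger order than $\lambda^{-1/6}$. Weibull tails show that $1/6$ is optimal.

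## 1 Introduction

The percentiles of an aggregate loss are hard to compute, while its moments are explicit. Many approximations used in risk management therefore start from moments. When the losses have a lognormal tail, all moments are finite, and one may use as many as one wishes.

Halperin [7] takes another route. He writes the tail probability as a real integral of the discontinuity of the moment generating function across its branch cut (see also Miles [13]). For a single lognormal loss $Y$ with parameters $\mu,\sigma$, this discontinuity is
$$2e^{\pi^2/2\sigma^2}\,\mathbb E\Big[e^{-xY}\sin\frac{\pi(\log Y-\mu)}{\sigma^2}\Big],$$
and he observes that all its Taylor coefficients at $x=0$ vanish. The input of his formula thus lies beyond all orders of the moment expansion. This suggests a question: **how much of the VaR do the moments already fix, and how much do they leave open?**

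One might expect little to remain open at high frequency, since the aggregate loss is then within $O(\lambda^{-1/2})$ of a normal distribution. We show that, for a fixed lognormal-tailed severity, the uncertainty decays only as $(\log\lambda)^{-1/2}$, and we find its constant. We then let the tail probability tend to zero. On the logarithmic scale there are two transitions, at $\lambda^{-1/\sigma^2}$ and at $\exp(-(\log\lambda)^2/2\sigma^2)$. Between them, the smallest compatible VaR in excess of the mean stays constant to leading order.

Our competitors are all distributions on $[0,\infty)$ with the given moments. They need not be compound Poisson, so the results measure the information in the moments alone. The proofs compare polynomials of the aggregate loss with Hermite polynomials. Up to degree about $\log\lambda/2\sigma^2$ the two behave alike. Beyond that degree, the possibility of one large loss forces all coefficients to be very small.

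That the lognormal distribution is not determined by its moments goes back to Stieltjes and Heyde [8]; the vanishing noted above is Stieltjes' identity. Determinacy of convolutions and random sums is studied in [4, 11], and practical consequences of lognormal indeterminacy in [2, 6]. Bounds from finitely many moments are the subject of the Chebyshev–Markov–Stieltjes theory [1]. The order $k^{-1/2}$ for $k$ normal moments is classical, and Lindsay and Basak [12] discuss such bounds in the tail. The tail expansions of [3] have moments as coefficients, but also require the severity tail. We know of no earlier determination of the size of the moment class of a compound distribution as its frequency grows.

## 2 A compound distribution and its moment class

Let $F$ be a severity distribution on $[0,\infty)$ with finite moments $m_j>0$. Let $S$ be the sum of a Poisson($\lambda$) number of independent losses drawn from $F$. Throughout, $F$ is fixed and $\lambda\to\infty$. Positive constants $c,C$ may depend on $F$ and on other fixed parameters.

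The standardized loss and its cumulants are
$$Z=\frac{S-\lambda m_1}{D},\qquad D=\sqrt{\lambda m_2},\qquad \kappa_j=\lambda m_jD^{-j}\quad(j\ge2).$$
Let $P$ be the law of $Z$, and put $\theta_*=D/(\lambda m_1)\asymp\lambda^{-1/2}$. The *moment class* $\mathcal V$ consists of all probability measures on $[-1/\theta_*,\infty)$ with the same moments as $P$. The support condition says that the total loss is nonnegative.

For a tail probability $\varepsilon$, put $Q_\nu(\varepsilon)=\inf\{z:\nu(z,\infty)\le\varepsilon\}$. The corresponding VaR is $\lambda m_1+DQ_\nu(\varepsilon)$. We study
$$Q^+=\sup_{\nu\in\mathcal V}Q_\nu,\qquad Q^-=\inf_{\nu\in\mathcal V}Q_\nu,\qquad d_\lambda=\sup_{\nu,\nu'\in\mathcal V}\ \sup_z|\nu(z,\infty)-\nu'(z,\infty)|.$$

We say that $F$ has a *lognormal tail of shape $\sigma$* if, for some $x_0\ge0$ and some lognormal density $f$ with parameters $\mu,\sigma$,
$$F(dx)\ge cf(x)\,dx\ \text{ on }(x_0,\infty),\qquad m_j\le C^je^{\sigma^2j^2/2}\quad(j\ge1).\tag{1}$$
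This includes the lognormal distribution itself. It also includes the spliced distributions of [7], which have any body below $x_0$ and a truncated lognormal component of positive weight above it. Under (1) we write
$$L=\log\lambda,\qquad N=\frac{L}{2\sigma^2}.$$

## 3 Tail probabilities from moments

This section does not assume (1).

### 3.1 Hermite polynomials

Let $\gamma$ be the standard normal law, with density $\varphi$ and tail $\bar\Phi$. We write $\|\cdot\|$ for the norm of $L^2(\gamma)$. The orthonormal Hermite polynomials satisfy $h_j'=\sqrt j\,h_{j-1}$ and $xh_j=\sqrt{j+1}\,h_{j+1}+\sqrt j\,h_{j-1}$. Hence
$$\|p'\|\le\sqrt k\,\|p\|\quad(\deg p\le k),\qquad \|xp\|\le2\sqrt k\,\|p\|\quad(\deg p<k).\tag{2}$$
For $z\ge2\sqrt k$, induction gives $1\le h_1(z)\le\dots\le h_k(z)\le z^k$. So $h_k$ is increasing there, and
$$K_k(z):=\sum_{j<k}h_j(z)^2\le k\,h_k(z)^2\le kz^{2k}\qquad(z\ge2\sqrt k).\tag{3}$$
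We also use the inequality $h_j(x)^2\le e^{x^2/2}$ [9], and two classical consequences of the Hermite asymptotics in [15, §8.22]:
$$K_k(z)\sim\frac{\sqrt k}{\pi\varphi(z)},\qquad \frac1k\log h_k(2\sqrt k\cosh t)^2\to\psi(t):=1+2t+e^{-2t}.\tag{4}$$
The first holds uniformly for bounded $z$, and the second for fixed $t>0$. The function $\psi$ increases strictly from $\psi(0)=2$.

Suppose the cumulants of a random variable $V$ differ from the standard normal ones by $e_1,e_2,\dots$. For every polynomial $g$ of degree at most $2k$, the definition of cumulants gives
$$\mathbb Eg(V)=\int\exp\Big(\sum_{j=1}^{2k}\frac{e_j\partial^j}{j!}\Big)g\,d\gamma .$$
If $p,q$ have degree at most $k$, Leibniz' rule and (2) give $|\int\partial^n(pq)\,d\gamma|\le(2\sqrt k)^n\|p\|\|q\|$. Expanding the exponential, we obtain
$$\Big|\mathbb E\,p(V)q(V)-\int pq\,d\gamma\Big|\le\big(e^{\Delta_k(V)}-1\big)\|p\|\|q\|,\qquad \Delta_k(V)=\sum_{j=1}^{2k}|e_j|\frac{(2\sqrt k)^j}{j!}.\tag{5}$$

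### 3.2 What the moments determine

Call a degree $k=k(\lambda)\to\infty$ *resolved* if $\Delta_k(Z)\to0$. The term $j=3$ then forces $k=o(\lambda^{1/3})$. By (5), the $L^2(\nu)$ and $L^2(\gamma)$ norms of polynomials of degree at most $k$ agree up to a factor $1+o(1)$, for all $\nu\in\mathcal V$.

Let $k$ be resolved, and fix $\delta\in(0,1)$. We approximate $e^{isx}$ by
$$v_s=\sum_{j<k}c_j(s)h_j,\qquad c_j(s)=e^{-s^2/2}\frac{(is)^j}{\sqrt{j!}}.$$
Since $c_j'=i(\sqrt j\,c_{j-1}+\sqrt{j+1}\,c_{j+1})$, the recurrence gives
$$\partial_sv_s-ixv_s=i\sqrt k\,(c_kh_{k-1}-c_{k-1}h_k).$$
The numbers $|c_j(s)|^2$ are Poisson probabilities with mean $s^2$. For $|s|\le(1-\delta)\sqrt k$, the right side therefore has $L^2(\nu)$ norm at most $Ce^{-ck}$. Integrating $\partial_s(e^{-isx}v_s)$ from $v_0=1$ yields
$$\|v_s-e^{isx}\|_{L^2(\nu)}\le C|s|e^{-ck}.$$
Thus $\int v_s^2\,d\nu$ approximates the characteristic function $\hat\nu(2s)$. This integral depends only on the moments, so
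$$|\hat\nu(t)-\hat P(t)|\le C|t|e^{-ck}\qquad\text{for }|t|\le\Omega:=2(1-\delta)\sqrt k.\tag{6}$$

To pass to tail probabilities we use Beurling's extremal functions, in the manner of [16]. These are bounded smooth functions $B_-\le\mathbf 1_{(0,\infty)}\le B_+$ with $\int|B_\pm-\mathbf 1_{(0,\infty)}|\,dx=\pi$. Their derivatives are integrable and have Fourier transforms supported in $[-1,1]$.

The probability $\nu(z,\infty)$ lies between the two integrals $\int B_\pm(\Omega(x-z))\,d\nu(x)$. By Fourier inversion of $B_\pm'$, replacing $\nu$ by $P$ changes them by at most
$$C\int_{-\Omega}^{\Omega}\frac{|\hat\nu(t)-\hat P(t)|}{|t|}\,dt\le C\Omega e^{-ck}.$$
By the Berry–Esseen theorem and integrability of $B_\pm'$, replacing $P$ by $\gamma$ costs $O(\lambda^{-1/2})=o(k^{-1/2})$. Since $\varphi$ is bounded and uniformly continuous, the resulting integrals equal $\bar\Phi(z)\pm(\pi\varphi(z)+o(1))/\Omega$. Letting $\delta\to0$, we conclude that for resolved $k$
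$$|\nu(z,\infty)-\bar\Phi(z)|\le\frac{\pi\varphi(z)+o(1)}{2\sqrt k},\tag{7}$$
uniformly in $z\in\mathbb R$ and $\nu\in\mathcal V$. Taking left limits gives the same bound for $\nu[z,\infty)$.

### 3.3 Polynomials of arbitrary degree

A converse to (7) must take all moments into account. Suppose there are a point $x_*\ge0$ and numbers $b_j$ such that every real polynomial $q$ satisfies
$$\frac{|q^{(j)}(x_*)|}{j!}\le b_j\|q\|_{L^2(F)}\qquad(j\ge1).\tag{8}$$
Coefficient bounds of this kind are a standard tool for indeterminate moment problems; see [5]. Call $k=k(\lambda)\to\infty$ a *cutoff* if
$$k=o(\lambda^{1/3}),\qquad b_j^{1/j}\le\frac{\sqrt k}{20\,jD}\quad\text{for all }j\ge k.\tag{9}$$
We show that terms of degree $k$ and higher are then negligible in the bulk of the distribution.

**Removing large losses.** Define $Z_0$ like $Z$, with the same centering and scale, but omitting all losses above $\ell=D/\sqrt k$. Let $P_0$ be its law. Then
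$$P=aP_0+P_1,\qquad a=e^{-\lambda F(\ell,\infty)},$$
where $P_1$ is the contribution of the event that some loss exceeds $\ell$.

The cumulant differences of $Z_0$ are $e_j=-\lambda D^{-j}\int_{x>\ell}x^jdF$ for $j=1,2$, and $e_j=\lambda D^{-j}\int_{x\le\ell}x^jdF$ for $j\ge3$. Consequently $\lambda F(\ell,\infty)$ and all the numbers $|e_j|k^{j/2}$ are at most
$$\lambda m_3\ell^{-3}=\kappa_3k^{3/2}=o(1).$$
It follows that $a\to1$, that $\Delta_{k+2}(Z_0)\to0$, and that each fixed moment of $Z_0$ is bounded. Also $\mathbb Ee^{\pm\sqrt kZ_0}=e^{k/2+o(1)}$, so $\mathbb E|Z_0|^n\le3\,n!\,k^{-n/2}e^{k/2}$. For large $\lambda$ this gives
$$(\mathbb E|Z_0|^n)^{1/n}\le2n/\sqrt k\qquad(n\ge k).\tag{10}$$

**Isolating one loss.** For $\theta\in\{0,\theta_*\}$, let $P^\theta=(1+\theta x)P$. Both are probability measures. Let $p$ be a real polynomial of any degree with $\int p^2dP^\theta=1$. All estimates below are uniform in $p$.

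Given that at least one loss occurs, $Z=Z'+X/D$ with $X\sim F$ independent of $Z'$. For large $\lambda$, the probability that a loss occurs and $|Z'|\le2$ is at least $1/2$. On this event $1+\theta Z\ge1/2$. Hence some $z'\in[-2,2]$ satisfies
$$\int p(z'+x/D)^2\,dF(x)\le4.$$
Put $z_0=z'+x_*/D$, so that $|z_0|\le3$, and expand $p=\sum_ja_j(x-z_0)^j$. By (8), $|a_j|\le2b_jD^j$ for $j\ge1$.

Write $p=q+R$, where $q$ collects the terms with $j<k$. By (9) and (10),
$$\|R\|_{L^4(P_0)}\le2\sum_{j\ge k}b_jD^j\Big(\frac{9j}{\sqrt k}\Big)^j\le4\cdot2^{-k}.\tag{11}$$
Since $0\le a(1+\theta x)P_0\le P^\theta$, the triangle inequality and (11) give $\int q^2(1+\theta x)\,dP_0\le1+o(1)$. Apply (5) to $q$ and $(1+\theta x)q$, noting that $\theta\|xq\|=o(\|q\|)$. This shows that the last integral is $(1+o(1))\|q\|^2$. Therefore
$$\|q\|\le1+o(1).\tag{12}$$

Cauchy–Schwarz gives $|q(z)|\le K_k(z)^{1/2}\|q\|$. We have proved that every real polynomial $p$ satisfies
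$$p(z)^2\le\Lambda(z)\int p^2\,dP^\theta\qquad(z\in\mathbb R,\ \theta\in\{0,\theta_*\}),\tag{13}$$
where, with $o(1)$ independent of $z$,
$$\Lambda(z)=\big[(1+o(1))K_k(z)^{1/2}+W(z)\big]^2,\qquad W(z)=2\sum_{j\ge k}b_jD^j(|z|+3)^j .$$

### 3.4 What the moments leave open

We construct members of $\mathcal V$ with the Riesz–Haviland theorem [14]. It says that a linear functional on real polynomials is represented by a positive measure on a closed set $E$ if it is nonnegative on every polynomial that is nonnegative on $E$.

For $E=[-1/\theta_*,\infty)$, these polynomials are sums of terms $p^2$ and $(1+\theta_*x)p^2$. If an interior interval $(z_1,z_2)$ is removed from $E$, one also allows both kinds of terms multiplied by $(x-z_1)(x-z_2)$ [10].

Let $k$ be a cutoff and $z\ge-1/\theta_*$. Put $\rho=1/[(1+\theta_*|z|)\Lambda(z)]$. By (13), the functional $g\mapsto\int g\,dP-\rho g(z)$ is represented by a positive measure on the half-line. Adding back the mass at $z$, we obtain $\nu_z\in\mathcal V$ with
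$$\nu_z\{z\}\ge\frac1{(1+\theta_*|z|)\Lambda(z)}.\tag{14}$$
For bounded $z$, (9) gives $W(z)\to0$. Then (4) gives, uniformly for such $z$,
$$\nu_z\{z\}\ge\frac{\pi\varphi(z)-o(1)}{\sqrt k}.\tag{15}$$
This is the full width allowed by (7). The two bounds match whenever a resolved degree and a cutoff are asymptotically equal.

## 4 Tail probability of a compound distribution with a lognormal tail

In this section we assume (1).

### 4.1 The number of useful moments

Put $k_-=\lfloor N-\sqrt N\rfloor$ and $k_+=\lceil N+\sqrt N\rceil$. We show that $k_-$ is resolved and $k_+$ is a cutoff.

The ratio $f(x_0+y)/f(y)$ is bounded away from zero for $y>0$. So $F$ dominates a positive multiple of the law of $x_0+Y$, where $Y$ has density $f$. With (1), this gives $m_j=e^{\sigma^2j^2/2+O(j)}$, and hence
$$\kappa_j=\exp\Big(\frac{\sigma^2}2(j-2)(j-2N)+O(j)\Big).\tag{16}$$
It follows that
$$\Delta_{k_-}(Z)\le\sum_{j\ge3}(C\sqrt N)^je^{-\sigma^2\sqrt N(j-2)}\to0 .$$
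Thus every $k\to\infty$ with $k\le k_-$ is resolved.

Next write $q(x_0+y)=\sum_ja_jy^j$ and $\alpha_j=a_je^{\mu j+\sigma^2j^2}$. We use the classical Toeplitz form of the lognormal moment matrix:
$$\int q^2dF\ge c\,\mathbb Eq(x_0+Y)^2=c\sum_{i,j}\alpha_i\alpha_je^{-\sigma^2(i-j)^2/2}\ge c'\sum_j\alpha_j^2 .$$
The last step holds because the symbol $\sum_ne^{-\sigma^2n^2/2}e^{int}$ is a periodized Gaussian, and so has a positive minimum. Hence (8) holds with $x_*=x_0$ and $b_j=Ce^{-\mu j-\sigma^2j^2}$. Since $D=\sqrt{m_2}\,e^{\sigma^2N}$,
$$b_j^{1/j}D\le Ce^{-\sigma^2(j-N)}.\tag{17}$$
This implies (9) for $k=k_+$. From now on $\Lambda$, $W$, $P_0$ and $P_1$ refer to this cutoff.

### 4.2 Fixed percentile levels

Put $\eta=\pi/(2\sqrt N)$. By (7), every tail probability in the moment class is within $\eta(\varphi(z)+o(1))$ of $\bar\Phi(z)$. By (15), $\nu_z$ has an atom of mass at least $\eta(2\varphi(z)-o(1))$. Both bounds must therefore be attained: uniformly for bounded $z$,
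$$\nu_z[z,\infty)=\bar\Phi(z)+\eta(\varphi(z)+o(1)),\qquad \nu_z(z,\infty)=\bar\Phi(z)-\eta(\varphi(z)+o(1)).\tag{18}$$

Let $\bar\Phi(z_\varepsilon)=\varepsilon$. Bound (7) gives $|Q_\nu(\varepsilon)-z_\varepsilon|\le(1+o(1))\eta$ for all $\nu\in\mathcal V$. Conversely, fix $\delta>0$. At $z=z_\varepsilon+(1-\delta)\eta$, (18) gives $\nu_z[z,\infty)>\varepsilon$, so $Q^+\ge z$. At $z=z_\varepsilon-(1-\delta)\eta$, it gives $\nu_z(z,\infty)<\varepsilon$, so $Q^-\le z$.

Similarly, (7) gives $d_\lambda\le(2\varphi(0)+o(1))\eta$. By (18), the difference $\nu_{\eta^2}(0,\infty)-\nu_0(0,\infty)$ attains this bound asymptotically. We arrive at the first main result.

**Theorem 1.** *Let $F$ satisfy (1), and fix $\varepsilon\in(0,1)$. As $\lambda\to\infty$,*
$$Q^\pm(\varepsilon)=z_\varepsilon\pm(1+o(1))\frac{\pi\sigma}{\sqrt{2\log\lambda}},\qquad d_\lambda\sim\sigma\sqrt{\frac{\pi}{\log\lambda}} .$$

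To leading order, the standardized width $Q^+-Q^-$ does not depend on the percentile, the body, the junction point or $\mu$.

### 4.3 Bounds for small tail probabilities

**The normal range.** Let $k\to\infty$ with $k\le k_-$, and let $\nu\in\mathcal V$. Markov's inequality for $h_k^2$, together with (4), gives for fixed $t>0$
$$\nu[2\sqrt k\cosh t,\infty)\le e^{-k(\psi(t)+o(1))}.\tag{19}$$

For a lower bound, put $n=\lfloor\sqrt k\rfloor$ and $g=n^{-1/2}\sum_{k-n\le j<k}h_j$, so that $\|g\|=1$. The polynomial $(x-2\sqrt k)g$ has at most $n+2$ nonzero Hermite coefficients. Four are $O(\sqrt{k/n})$ and the rest are $O(n^{-1/2})$. Its squared norm is thus $O(\sqrt k)$.

By (5) and Chebyshev's inequality, the measure $g^2\nu$ gives mass $1+o(1)$ to the interval $|x-2\sqrt k|\le k^{1/3}$. On this interval $g^2\le ne^{x^2/2}=e^{2k(1+o(1))}$. Hence
$$\nu[2\sqrt k-k^{1/3},\infty)\ge e^{-2k(1+o(1))}.\tag{20}$$
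Both (19) and (20) are uniform in $\nu$.

By (17), $W(z)\to0$ for $z=O(\sqrt N)$. So (3), (4) and (14) give, for fixed $t>0$,
$$\nu_z\{z\}\ge e^{-N(\psi(t)+o(1))}\qquad\text{at }z=2\sqrt{k_+}\cosh t .\tag{21}$$

**The range of powers of $\lambda$.** For $y>0$ define
$$I(y)=\max_{\tau\ge1}\tau(2y+1-\tau)=\begin{cases}2y,&y\le1/2,\\ (y+1/2)^2,&y\ge1/2.\end{cases}$$
Fix $y$ and let $|z|\le\lambda^y$. By (17), the square of the term $j=\tau N$ of $W(z)$ is at most $C^je^{NL\tau(2y+1-\tau)}$. The terms with $\tau>2y+3$ are at most $(C/\lambda)^j$, and there are only $O(N)$ others. Together with (3), this gives
$$\Lambda(z)\le e^{NL(I(y)+o(1))}\qquad(2\sqrt{k_+}\le z\le\lambda^y).\tag{22}$$

Equations (14) and (22) give the lower bound in
$$\sup_{\nu\in\mathcal V}\nu[\lambda^y,\infty)=e^{-NL(I(y)+o(1))}\qquad(y>0).\tag{23}$$
The upper bound is proved in Appendix A. There we also show that
$$\inf_{\nu\in\mathcal V}\nu[\lambda^y,\infty)=e^{-NL(I(y)+o(1))}\qquad(y>1/2).\tag{24}$$

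### 4.4 A distribution with a gap

The restriction $y>1/2$ in (24) is essential. Fix $\delta\in(0,1/4)$ and put
$$z_1=(2+\delta)\sqrt N,\qquad z_2=\lambda^{1/2-\delta}.$$
We show that for large $\lambda$ some $\nu\in\mathcal V$ gives no mass to $(z_1,z_2)$.

Let $w(x)=(z_1-x)(1-x/z_2)$. By Section 3.4, we need $\int wp^2dP^\theta\ge0$ for all real polynomials $p$ and both values of $\theta$. Normalize $\int p^2dP^\theta=1$ and put $U=(w-1)(1+\theta x)$. Then
$$\int wp^2\,dP^\theta=1+a\int Up^2\,dP_0+\int Up^2\,dP_1.\tag{25}$$
It suffices to bound each integral on the right from below by $-o(1)$, uniformly in $p$.

**No large loss.** Split $p=q+R$ as in Section 3.3. The polynomial $U$ has degree at most three and coefficients $O(\sqrt N)$. By Hölder's inequality, (5), (11) and (12),
$$\int Up^2dP_0=\int Uq^2dP_0+o(1).$$
The coefficients of $U-(z_1-1-x)$ are $O(\sqrt N/z_2)$. So (2) and (5), applied to $q$ and $Uq$, give
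$$\int Uq^2dP_0=\int(z_1-1-x)q^2d\gamma+o(\sqrt N)\|q\|^2\ge\big(z_1-2\sqrt{k_+}-o(\sqrt N)\big)\|q\|^2\ge0 .$$

**At least one large loss.** Outside $J=[z_1-2,\,2z_2]$ we have $w\ge1$, so $U\ge0$ on the part of the support outside $J$. On $J$ we have $|U|\le\lambda$. By (13),
$$\int Up^2dP_1\ge-\lambda\int_J\Lambda\,dP_1 .$$
Appendix A shows that for fixed $y\ge0$
$$P_1(\lambda^y,\infty)\le e^{-NL((y+1/2)^2+o(1))}.\tag{26}$$
Cover $J$ by a fixed finite number of intervals $(\lambda^y,\lambda^{y+h}]$ with $0\le y<y+h\le(1-\delta)/2$ and $h\le\delta^2/16$. By (22) and (26), each contributes to $\int_J\Lambda\,dP_1$ at most
$$\exp\Big(NL\big[2h-(\tfrac12-y)^2+o(1)\big]\Big)\le\exp\Big(-NL\big[\delta^2/8+o(1)\big]\Big).$$
This is $o(1/\lambda)$. Hence (25) is positive for large $\lambda$, and the required distribution exists.

### 4.5 High percentile levels

Now let $\varepsilon=e^{-r}$ with $r\to\infty$. We invert the preceding bounds in four regimes.

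First suppose $\limsup r/2N\le1$, and take $k=\lfloor(1-\delta)r/2\rfloor\le k_-$. By (20), $Q^-\ge(1-o(1))\sqrt{2(1-\delta)r}$. By (19), $Q^+\le\sqrt{2r}\cosh t$ whenever $(1-\delta)\psi(t)>2$. Both $\delta$ and $t$ can be taken arbitrarily small.

Next suppose $r/N\to\psi(t)$ with $t>0$. Apply (19), with $k=k_-$, at a parameter slightly above $t$, and apply (21) at one slightly below $t$. This gives $Q^+\sim2\sqrt N\cosh t$.

Third, suppose $\liminf r/2N\ge1$ and $\limsup r/NL<1$. The first case, applied to $\min(r,2N)$, gives $Q^-\ge(2-o(1))\sqrt N$. For the distribution of Section 4.4 with small $\delta$, (23) gives
$$\nu(z_1,\infty)=\nu[z_2,\infty)\le e^{-NL(1-2\delta+o(1))}<e^{-r}.$$
Hence $Q^-\le(2+\delta)\sqrt N$.

Finally, if $r/NL$ has a positive finite limit, we invert the continuous increasing function $I$ in (23) and (24). Together these cases give the second main result.

**Theorem 2.** *Let $F$ satisfy (1), and put $L=\log\lambda$ and $N=L/2\sigma^2$. Let $\lambda\to\infty$ and $r\to\infty$, and write $Q^\pm=Q^\pm(e^{-r})$.*

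1. *If $\limsup r/(2N)\le1$, then $Q^+\sim Q^-\sim\sqrt{2r}$.*
2. *If $r/N\to1+2t+e^{-2t}$ with $t>0$, then $Q^+\sim2\sqrt N\cosh t$.*
3. *If $\liminf r/(2N)\ge1$ and $\limsup r/(NL)<1$, then $Q^-\sim2\sqrt N$.*
4. *Let $r/(NL)\to u\in(0,\infty)$. If $u\le1$, then $Q^+=\lambda^{u/2+o(1)}$. If $u>1$, then $Q^\pm=\lambda^{\sqrt u-1/2+o(1)}$.*

The two extremes separate at $e^{-2N}=\lambda^{-1/\sigma^2}$. Their ratio is $\lambda^{u/2+o(1)}$ for $0<u<1$. When $u$ passes 1, the exponent of the lower extreme jumps from $0$ to $1/2$, and the two agree again on the logarithmic scale.

## 5 Other heavy-tailed severities

The bounds of Section 3 apply beyond the lognormal case. By the Berry–Esseen theorem, the atoms of $P$ are $O(\lambda^{-1/2})$. Comparing $P$ with $\nu_0$ in (15), and also using (7), we get
$$d_\lambda\ge\frac c{\sqrt k}\ \text{ for a cutoff }k,\qquad d_\lambda\le\frac C{\sqrt k}\ \text{ for a resolved }k.\tag{27}$$

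**An arbitrary indeterminate severity.** Suppose another distribution on $[0,\infty)$ has the same moments as $F$. For $X\sim F$, the symmetric law of $\pm\sqrt X$ is then indeterminate on $\mathbb R$. By a theorem of M. Riesz [1, §2.4], its orthonormal polynomials satisfy $\sum_n|p_n(\zeta)|^2\le C_\delta e^{\delta|\zeta|}$ on $\mathbb C$, for every $\delta>0$.

Expanding $q(\zeta^2)$ in these polynomials gives $|q(z)|\le C_\delta e^{\delta\sqrt{|z|}}\|q\|_{L^2(F)}$. Apply Cauchy's estimate on $|z|=(j/\delta)^2$. The best constants in (8), with $x_*=0$, then satisfy $b_j\le C_\delta e^j(\delta/j)^{2j}$. Hence $j^2b_j^{1/j}\to0$.

The inequality in (9) holds as soon as $\sup_{j\ge k}j^2b_j^{1/j}\le k^{3/2}/(20D)$. For $k=\lceil\delta\lambda^{1/3}\rceil$, this is true for each fixed $\delta$ and large $\lambda$. Letting $\delta\to0$ slowly, we obtain a cutoff $k=o(\lambda^{1/3})$.

**A Weibull tail.** Let the density of $F$ above $x_0$ be a positive multiple of $x^{\beta-1}e^{-(x/x_1)^\beta}$, where $x_1>0$ and $0<\beta<1/2$. At $x_0+y$ this density is at least $ce^{-Ay^\beta}$ for some $A>0$. All moments of $e^{-Ay^\beta}\sin(Ay^\beta\tan\pi\beta)$ on $(0,\infty)$ vanish, so $F$ is indeterminate on the half-line.

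Let $\|q\|_{L^2(F)}=1$, and consider
$$g(z)=q(x_0+z)\exp\big(-A(-z)^\beta/\cos\pi\beta\big)$$
in the plane cut along $[0,\infty)$. It decays at infinity. By Cauchy–Schwarz, its values on each bank of the cut have $L^1$ norm at most $C$. Cauchy's formula therefore gives $|g(z)|\le C/\operatorname{dist}(z,[0,\infty))$.

On the circle $|z|=R\ge1$ we have $|z-R|\le2\operatorname{dist}(z,[0,\infty))$, so $|(z-R)q(x_0+z)|\le Ce^{CR^\beta}$. Apply the maximum principle, and then Cauchy's estimate on $|z|=R/2$ with $R=j^{1/\beta}$. This gives (8) with $x_*=x_0$ and $b_j^{1/j}\le Cj^{-1/\beta}$. Hence $k=\lceil C'\lambda^{\beta/(2-\beta)}\rceil$ is a cutoff for large $C'$. Here we used $\beta/(2-\beta)<1/3$.

In the other direction, $m_j\le C^jj^{j/\beta}$. The $j$th term of $\Delta_k(Z)$ is thus at most
$$\lambda\big(C\sqrt{k/\lambda}\;j^{1/\beta-1}\big)^j .$$
Take $k=\lfloor c'\lambda^{\beta/(2-\beta)}\rfloor$ with small $c'$. The expression in parentheses is then at most $1/e$ for $j\le2k$. The terms with $j>2\log\lambda$ sum to $O(1/\lambda)$. Those with $3\le j\le2\log\lambda$ sum to $O(k^{3/2}\lambda^{-1/2}(\log\lambda)^C)=o(1)$. So this $k$ is resolved.

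Inserting these degrees into (27) gives the third main result.

**Theorem 3.** *If $F$ has all moments but is not determined by them among distributions on $[0,\infty)$, then $\lambda^{1/6}d_\lambda\to\infty$ as $\lambda\to\infty$. If $F$ has an arbitrary body and a Weibull tail of shape $0<\beta<1/2$, then*
$$d_\lambda\asymp\lambda^{-\beta/(4-2\beta)}.$$
*Taking $\beta$ close to $1/2$ shows that no smaller exponent can replace $1/6$ in the first statement.*

## 6 Application to operational risk

The total loss of finitely many independent compound Poisson business units is again compound Poisson, with a mixture as its severity. Suppose each unit has a lognormal tail and the frequencies grow in fixed proportions. The mixture then satisfies (1) with the largest $\sigma$. Theorems 1 and 2 therefore apply to the whole institution, with constants set by its heaviest-tailed unit.

The leading terms indicate the scale of the effect, although they are not bounds at finite $\lambda$. For $\sigma=1$ and $\lambda=10^6$, Theorem 1 gives a diameter of about $0.48$ and a VaR range of about $\pm0.6$ standard deviations. The threshold $\lambda^{-1/\sigma^2}$ reaches the 99.9% level at $\lambda=1000^{\sigma^2}$, which is $10^{12}$ for $\sigma=2$.

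Very little of this range comes from ambiguity in the severity itself. By the Berry–Esseen theorem, replacing $F$ by another severity with the same moments changes aggregate tail probabilities by only $O(\lambda^{-1/2})$. An approximation can thus do much better than Theorem 1 suggests, but only by using more than the moments, such as the compound Poisson structure.

## 7 Summary

For a fixed lognormal-tailed severity and large frequency, the full moment sequence constrains fixed percentiles, to leading order, only as much as the first $\log\lambda/\sigma^2$ moments do. We have found the exact leading size of the remaining uncertainty, and two transitions as the percentile level rises. For lighter severities that are still indeterminate on the half-line, the uncertainty can decay as a power of $\lambda$, but it is always of larger order than $\lambda^{-1/6}$. For Weibull tails we have determined the order but not the constant.

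## Appendix A: Large deviations and high moments

We assume (1) throughout.

**High moments.** Let $n$ be even with $n\sim2\tau N$, where $\tau\ge1$ is fixed. The moment $\mathbb EZ^n$ is a sum of at most $n^n$ products of nonnegative cumulants, one of which is $\kappa_n$. By (16), each product is at most $C^n\exp(\sigma^2n(n-2N)_+/2)$. Since $n\log n=o(NL)$,
$$\mathbb EZ^n=e^{NL(\tau^2-\tau+o(1))}.\tag{A.1}$$
Markov's inequality, optimized over $\tau\ge1$, gives the upper bound in (23).

**Proof of (24).** Fix $y>1/2$ and $\delta>0$. Put $\tau=y+\delta+1/2$, and take an even $n\sim2\tau N$. For $\nu\in\mathcal V$, consider the probability measure $x^n\nu(dx)/\mathbb EZ^n$.

Apply Markov's inequality with (A.1) at $\tau+\delta$ and at $\tau-\delta>1$. It shows that this measure gives mass at most $e^{-NL(\delta^2+o(1))}$ to each of the sets $\{|x|>\lambda^{y+2\delta}\}$ and $\{|x|<\lambda^y\}$. The rest of its mass lies on the positive axis, because $\nu$ is supported in $[-C\sqrt\lambda,\infty)$. Hence
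$$\nu[\lambda^y,\infty)\ge\tfrac12\,\lambda^{-(y+2\delta)n}\,\mathbb EZ^n=e^{-NL(\tau^2+2\tau\delta+o(1))},$$
uniformly in $\nu$. Letting $\delta\to0$ and using (23) proves (24).

**Proof of (26).** For fixed $s>0$, Markov's inequality with a moment of order $j\sim sL/\sigma^2$ gives
$$F(\lambda^{s+o(1)},\infty)\le e^{-NL(s^2+o(1))}.\tag{A.2}$$
The total mass of $P_1$ is at most $\lambda F(\ell,\infty)$, with $\ell=\lambda^{1/2+o(1)}$. This proves (26) for $y=0$.

For $y>0$, put $\xi=L^3\lambda^{-y}$, which tends to zero. By (A.2), the probability that some loss exceeds $D/\xi$ is at most $e^{-NL((y+1/2)^2+o(1))}$. Let $\tilde Z$ be $Z$ with such losses omitted. Since $e^x-1-x\le x^2$ on $[0,1]$, we have $\mathbb Ee^{\xi\tilde Z}\le e^{\xi^2}\le e$. Thus $\mathbb P(\tilde Z>\lambda^y)\le e^{1-L^3}$, which is negligible. As $P_1\le P$, (26) follows.
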